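# Analysis of the Oren–Luenberger family of self-scaling quasi-Newton methods

Claude

*Autonomous unpublished manuscript*

We determine which members of the Oren–Luenberger family, with fixed parameters $(\phi,\theta)\in[0,1]^2$, are globally convergent under the Wolfe conditions. The objective is assumed to be convex and bounded below, with a uniformly continuous gradient on the initial level set. In three or more variables, $\liminf\|g_k\|=0$ is guaranteed if and only if $\theta\le\phi$ and $\phi>0$. In two variables it is guaranteed if and only if $(\phi,\theta)\ne(0,0)$. This extends the theorem of Nocedal and Yuan (1993), which treats $\phi=\theta=1$ and requires a bounded Hessian. The convergent members include a self-scaling DFP method. We also show that they converge Q-linearly on uniformly convex $C^2$ functions whose Hessian is Dini continuous at the solution.

*Key words:* Self-scaling, BFGS method, DFP method, global convergence, Wolfe conditions.

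## 1. Introduction

This paper concerns self-scaling methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is continuously differentiable and $n\ge2$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Starting from a point $x_1$ and a symmetric positive definite matrix $H_1$, these methods generate

$$d_k=-H_kg_k,\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{1.2}$$

We assume that no $g_k$ is zero, since the iteration stops otherwise. The steplength $\alpha_k>0$ may be any number for which the Wolfe conditions

$$f_{k+1}\le f_k+\delta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\delta_2g_k^Ts_k \tag{1.3}$$

hold, with constants $0<\delta_1<\frac12$ and $\delta_1<\delta_2<1$. The strong Wolfe conditions require in addition that $|g_{k+1}^Ts_k|\le\delta_2|g_k^Ts_k|$. With $B_k=H_k^{-1}$, the update of Oren and Luenberger (1974) and Oren (1974) is

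$$H_{k+1}=\gamma_k\left[H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\theta_k(y_k^TH_ky_k)\,u_ku_k^T\right]+\frac{s_ks_k^T}{s_k^Ty_k}, \tag{1.4}$$

where

$$u_k=\frac{s_k}{s_k^Ty_k}-\frac{H_ky_k}{y_k^TH_ky_k},\qquad \gamma_k=(1-\phi_k)\frac{s_k^Ty_k}{y_k^TH_ky_k}+\phi_k\frac{s_k^TB_ks_k}{s_k^Ty_k}, \tag{1.5}$$

and $\phi_k,\theta_k\in[0,1]$. The values $\theta_k=1$ and $\theta_k=0$ give scaled BFGS and DFP updates, respectively. By (1.3), $s_k^Ty_k>0$, so every $H_k$ is positive definite.

Nocedal and Yuan (1993) analyzed the choice $\phi_k=\theta_k=1$. They proved that $\liminf\|g_k\|=0$ if $f$ is convex, bounded below and $C^2$, with a bounded Hessian on the initial level set. They also obtained an R-linear rate for uniformly convex functions whose Hessian is Lipschitz continuous at the solution. Al-Baali (1998) proved global and superlinear convergence for a restricted class of self-scaling methods, in which the factor multiplying $B_k$ may not exceed one. The factor $1/\gamma_k$ obeys no such bound. Liu and Han (2001) established convergence of the related method of Dennis and Wolkowicz (1993).

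More is known about the unscaled methods. Powell (1976) proved the convergence of BFGS on smooth convex functions, and Byrd, Nocedal and Yuan (1987) treated the convex Broyden class with the exception of DFP. For BFGS, Ding et al. (2026) give complexity bounds when the gradient is Lipschitz continuous, and Xie (2026) studies nonsmooth convex functions. Liu et al. (2026) showed that DFP can fail on a uniformly convex $C^2$ function. We know of no earlier determination of the convergent members of (1.4)–(1.5).

Our main result is the following. Fix $\delta_1,\delta_2$ and constant parameters $(\phi,\theta)$. Then $\liminf\|g_k\|=0$ holds for every convex function that is bounded below and has a uniformly continuous gradient on the initial level set, and for every run (1.2)–(1.5), if and only if

$$\theta\le\phi\ \text{ and }\ \phi>0\quad(n\ge3),\qquad\qquad(\phi,\theta)\ne(0,0)\quad(n=2). \tag{1.6}$$

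The same criterion applies to the smaller function class of Nocedal and Yuan if, as in their theorem, convergence is required for all Wolfe constants.

Section 2 proves sufficiency, and allows the parameters to vary with $k$. Section 3 studies the rate of convergence. Section 4 proves necessity by two examples.

## 2. Global convergence analysis

We first remove the steplength and the scale of $B_k$ from the update. This generalizes the auxiliary sequence of Nocedal and Yuan. Throughout, $\|\cdot\|$ is the Euclidean norm, and the subscript $k$ is omitted when only one iteration is involved. Let

$$\sigma=\frac{g_{k+1}^Ts}{g^Ts}\le\delta_2,\qquad z=\frac{y}{1-\sigma},\qquad v=g+z, \tag{2.1}$$

$$a=g^THg,\qquad w=\frac{(s^TBs)(y^THy)}{(s^Ty)^2}-1\ge0. \tag{2.2}$$

From $Bs=-\alpha g$ and $s^Ty=(1-\sigma)\alpha a$ we get

$$z^THg=-a,\qquad v^THg=0,\qquad z^THz=a(1+w),\qquad v^THv=aw, \tag{2.3}$$

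$$g_{k+1}=\sigma g+(1-\sigma)v. \tag{2.4}$$

Formula (1.4) is a Broyden update of $\gamma H$. Its inverse is therefore (see Fletcher, 1987, Chapter 3)

$$B_{k+1}=\frac1\gamma\left[B-\frac{Bss^TB}{s^TBs}+\beta\,(s^TBs)\,\tilde u\tilde u^T\right]+\frac{yy^T}{s^Ty},\qquad \tilde u=\frac{y}{s^Ty}-\frac{Bs}{s^TBs},$$

with $\beta=(1-\theta)/(1+\theta w)$. Since $\tilde u=v/(\alpha a)$, the matrix $U=\gamma B_{k+1}$ is given by

$$U=B+\frac1a\left(-gg^T+\beta vv^T+\rho zz^T\right),\qquad \beta=\frac{1-\theta}{1+\theta w},\quad \rho=\frac{1+\phi w}{1+w}. \tag{2.5}$$

Both $\beta$ and $\rho$ lie in $[0,1]$.

If $w=0$, then $v=0$ and $U=B$. If $w>0$, the vectors $g/\sqrt a$ and $v/\sqrt{aw}$ are orthonormal in the inner product defined by $H$. Completing them to an orthonormal basis gives

$$B=\frac{gg^T}{a}+\frac{vv^T}{aw}+B^\perp,\qquad U=(1+\beta w)\frac{vv^T}{aw}+\rho\frac{zz^T}{a}+B^\perp, \tag{2.6}$$

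where $B^\perp$ is positive semidefinite of rank $n-2$. As $z=v-g$ and $1+\beta w=(1+w)/(1+\theta w)$, we have in both cases

$$\tau:=\frac{\det U}{\det B}=\rho(1+\beta w)=\frac{1+\phi w}{1+\theta w}. \tag{2.7}$$

When $n=2$ and $w>0$, (2.6) shows that $U$ is a positive multiple of

$$\frac{vv^T}{w}+\frac{(1+\phi w)(1+\theta w)}{(1+w)^2}\,zz^T. \tag{2.8}$$

Thus, in two variables, interchanging $\phi_k$ and $\theta_k$ changes $B_{k+1}$ only by a positive factor.

The joint study of trace and determinant goes back to Powell (1976) and Byrd and Nocedal (1989). We combine the two in the scale-invariant measure of Dennis and Wolkowicz (1993),

$$\omega(B)=\frac{\operatorname{tr}B}{n(\det B)^{1/n}}\ge1.$$

The spectral condition number satisfies $\operatorname{cond}(B)\le(n\omega(B))^n$. Put

$$\eta=\frac{\|g\|^2}{a\operatorname{tr}B}\in(0,1].$$

Applying $\log(1+t)\le t$ to the trace of (2.5), and $\log\tau\ge1-1/\tau$ to (2.7), we obtain

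$$\log\frac{\omega(B_{k+1})}{\omega(B_k)}\le\eta\left(-1+\beta\frac{\|v\|^2}{\|g\|^2}+\rho\frac{\|z\|^2}{\|g\|^2}\right)-\frac{(\phi-\theta)w}{n(1+\phi w)}. \tag{2.9}$$

We also record a consequence of the inequality $z^THz\ge g^THg$ in (2.3):

$$\|z\|^2\ge\|g\|^2/\operatorname{cond}(B). \tag{2.10}$$

**Condition P.** There is a constant $c>0$ such that, for all $k$,

$$\max\{\phi_k,\theta_k\}(1+w_k)\ge c,\qquad\text{and}\qquad\theta_k\le\phi_k\ \text{ if } n\ge3.$$

For constant parameters, (1.6) implies Condition P. The condition also holds, with $c=\frac12$, for the choice $\phi_k=\theta_k=1/(1+\sqrt{1+w_k})$ of Oren and Spedicato (1976).

The next lemma shows that a small relative change in the gradient cannot increase $\omega$.

**Lemma 2.1.** *Suppose that Condition P holds, and let $\varepsilon_0=c/(6n(1+c))$. If $\|z_k\|\le\varepsilon_0\|g_k\|$, then $\omega(B_{k+1})\le\omega(B_k)$.*

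**Proof.** By (2.8) we may assume that $\theta\le\phi$ also when $n=2$. Let $\varepsilon=\|z\|/\|g\|$, so that $\varepsilon<\frac16$. Then $\|v\|^2\ge\frac12\|g\|^2$, and in particular $w>0$. Taking the trace of $B$ in (2.6) gives

$$\frac1\eta\ge1+\frac1{2w},\qquad\text{and hence}\qquad w\ge\tfrac12\eta(1+w).$$

The expression in parentheses in (2.9) is at most

$$-1+\beta(1+\varepsilon)^2+\varepsilon^2\le3\varepsilon-(1-\beta),$$

and

$$1-\beta=\frac{\theta(1+w)}{1+\theta w}\ge\frac{\theta(1+w)}{1+\phi w}.$$

Substituting these bounds in (2.9),

$$\log\frac{\omega(B_{k+1})}{\omega(B_k)}\le\eta\left[3\varepsilon-\frac{1+w}{1+\phi w}\left(\theta+\frac{\phi-\theta}{2n}\right)\right]\le\eta\left[3\varepsilon-\frac1{2n}\,\frac{\phi(1+w)}{1+\phi w}\right].$$

Since $\phi(1+w)\ge c$, we have $\phi(1+w)/(1+\phi w)\ge c/(1+c)$. The right-hand side is therefore nonpositive. □

**Lemma 2.2.** *Under Condition P, every infinite run satisfies $\limsup\|y_k\|/\|g_k\|>0$.*

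**Proof.** Suppose that $\|y_k\|/\|g_k\|\to0$. Then $\|z_k\|/\|g_k\|\to0$, because $1-\sigma_k\ge1-\delta_2$. By Lemma 2.1, $\omega(B_k)$ is eventually nonincreasing, so $\operatorname{cond}(B_k)$ is bounded. This contradicts (2.10). □

Convexity has not been used so far. In particular, under Condition P the iterates cannot converge to a nonstationary point of any continuously differentiable function. For global convergence we assume the following.

**Assumptions 2.1.** (1) The function $f$ is convex, continuously differentiable and bounded below on $\mathbb R^n$. (2) Its gradient is uniformly continuous on $D=\{x:f(x)\le f_1\}$.

These assumptions hold under the hypotheses of Nocedal and Yuan. They also hold for every differentiable convex function for which $D$ is bounded.

**Theorem 2.1.** *Suppose that Assumptions 2.1 and Condition P hold. Then, for every positive definite $H_1$, the method (1.2)–(1.5) gives*

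$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2.11}$$

*If $D$ is bounded, then $f_k\to\min f$ and $g_k\to0$.*

**Proof.** Suppose that $\|g_k\|\ge\delta>0$ for all $k$. We show that $\|y_k\|/\|g_k\|\to0$, contrary to Lemma 2.2.

Since $f$ is bounded below, the first inequality in (1.3) implies $g_k^Ts_k\to0$. Fix $\varepsilon\in(0,\delta]$. Choose $t_0>0$ such that the gradients at two points of $D$ differ by at most $\varepsilon$ whenever the points are within distance $t_0$. Let

$$t_k=\min\left\{t_0,\ \frac{f_1-f_2}{3\|g_{k+1}\|}\right\}.$$

The closed ball of radius $t_k$ about $x_{k+1}$ lies in $D$. Otherwise some radius would contain a first point $x$ with $f(x)=f_1$. On the segment from $x_{k+1}$ to $x$ the gradient has norm at most $2\|g_{k+1}\|$. This would give $f(x)\le f_2+\frac23(f_1-f_2)<f_1$.

Take $x=x_{k+1}-t_ky_k/\|y_k\|$. By convexity and the choice of $t_0$,

$$f_k+g_k^T(x-x_k)\le f(x)\le f_{k+1}+g_{k+1}^T(x-x_{k+1})+\varepsilon t_k.$$

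Rearranging and using $f_{k+1}\le f_k$, we get $t_k\|y_k\|\le|g_k^Ts_k|+\varepsilon t_k$. Hence

$$\|y_k\|\le\varepsilon+|g_k^Ts_k|\left(\frac1{t_0}+\frac{3(\|g_k\|+\|y_k\|)}{f_1-f_2}\right).$$

It follows that $\limsup\|y_k\|/\|g_k\|\le\varepsilon/\delta$. Since $\varepsilon$ is arbitrary, we have the desired contradiction, and (2.11) is proved.

If $D$ is bounded, (2.11) provides a stationary limit point, which minimizes $f$. The values $f_k$ decrease, so they converge to $\min f$. Every limit point is then a minimizer, and therefore $g_k\to0$. □

The theorem applies to $(\phi,\theta)=(1,0)$. The scaling used by Nocedal and Yuan thus gives the DFP update a convergence guarantee that, by the example of Liu et al. (2026), the unscaled update lacks.

## 3. Linear convergence

Lemma 2.1 also leads to a rate of convergence. We denote the Hessian of $f$ by $G$.

**Assumptions 3.1.** (1) The function $f$ is $C^2$, the set $D$ is convex, and $mI\preceq G(x)\preceq MI$ on $D$, where $m>0$. We denote the unique minimizer by $x_*$ and put $f_*=f(x_*)$. (2) There is a nondecreasing function $\Omega$ with $\int_0^1\Omega(t)\,t^{-1}dt<\infty$ such that

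$$\|G(x)-G(x_*)\|\le\Omega(\|x-x_*\|),\qquad x\in D.$$

Part (2) is the Dini condition. It is weaker than Lipschitz or Hölder continuity at $x_*$. Let $\|\cdot\|_*$ be the norm defined by $G(x_*)$. Let $\psi_k$ be the angle, in the corresponding inner product, between $d_k$ and $-G(x_*)^{-1}g_k$.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and Condition P hold. Then, for every positive definite $H_1$, the condition numbers of $B_k$ are bounded, and there is $r<1$ such that*

$$f_{k+1}-f_*\le r(f_k-f_*)\quad\text{for all }k.$$

*Moreover, $\sum_k\sin^2\psi_k<\infty$, and*

$$\frac{\|x_{k+1}-x_*\|_*}{\|x_k-x_*\|_*}=|\sigma_k|+o(1),\qquad \limsup_{k\to\infty}|\sigma_k|\le\max\{\delta_2,\,1-2\delta_1\}. \tag{3.1}$$

*In particular, the iterates converge Q-superlinearly if and only if $\sigma_k\to0$.*

**Proof.** The method is invariant under linear changes of variables, so we take $G(x_*)=I$. By (2.8) we may again assume that $\theta_k\le\phi_k$. The letter $C$ denotes constants independent of $k$.

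We have $y=\bar Gs$, where $\bar G$ is the average of $G$ over the step. Thus $\|y\|^2\le Ms^Ty$, which gives $\|z\|^2\le M|g^Ts|/(1-\delta_2)$. Combining this with (1.3) and $\|g_k\|^2\ge2m(f_k-f_*)$,

$$f_{k+1}-f_*\le\left(1-c_1\frac{\|z_k\|^2}{\|g_k\|^2}\right)(f_k-f_*),\qquad c_1=\frac{2m\delta_1(1-\delta_2)}{M}. \tag{3.2}$$

Let $\epsilon_k=\|\bar G_k-I\|$. These numbers are bounded. Since $\frac m2\|x-x_*\|^2\le f(x)-f_*$ on $D$, they also satisfy

$$\epsilon_k\le\Omega\big(C\sqrt{f_k-f_*}\big). \tag{3.3}$$

Put $\hat s=s/\|s\|$ and write $\|s\|y/(s^Ty)=\hat s+e$. Then $e^T\hat s=0$ and $\|e\|\le\epsilon/m$. If $g^\perp$ is the component of $g$ orthogonal to $s$, then $\|g^\perp\|=\|g\|\sin\psi$ and

$$z=\|g\|\cos\psi\,(\hat s+e),\qquad v=g^\perp+\|g\|\cos\psi\;e.$$

Consequently

$$\frac{\|z\|^2}{\|g\|^2}\le\cos^2\psi+C\epsilon,\qquad \left|\frac{\|v\|^2}{\|g\|^2}-\sin^2\psi\right|\le C\epsilon. \tag{3.4}$$

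Also $1-\beta\ge\theta$, and $w=v^THv/a\ge\eta\|v\|^2/\|g\|^2$. Substitution in (2.9) yields

$$\log\frac{\omega(B_{k+1})}{\omega(B_k)}\le C\epsilon_k-\frac{\eta_k\phi_k}{n(1+w_k)}\sin^2\psi_k. \tag{3.5}$$

By Lemma 2.1, $\omega$ can increase only at iterations with $\|z_k\|>\varepsilon_0\|g_k\|$. By (3.2), each such iteration multiplies $f-f_*$ by at most $1-c_1\varepsilon_0^2$. At the $j$th of them, (3.3) therefore gives $\epsilon_k\le\Omega(Cq^j)$ for a fixed $q<1$. The Dini condition implies that $\sum_j\Omega(Cq^j)<\infty$. It now follows from (3.5) that $\omega(B_k)$ is bounded, and hence so is $\operatorname{cond}(B_k)$. The linear rate follows from (2.10) and (3.2).

The linear rate and (3.3) show that $\sum\epsilon_k<\infty$, where the sum is now over all iterations. Furthermore,

$$\eta_k\ge\frac1{n\operatorname{cond}(B_k)},\qquad 1+w_k\le\operatorname{cond}(B_k)\frac{\|z_k\|^2}{\|g_k\|^2}\le C,\qquad\phi_k\ge\frac c{1+w_k}.$$

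Summing (3.5) and using $\omega\ge1$ gives $\sum\sin^2\psi_k<\infty$. By (3.4), $\|v_k\|/\|g_k\|\to0$.

Finally, Taylor's theorem gives

$$f_{k+1}-f_k=g_k^Ts_k+\tfrac12(1+o(1))\,s_k^Ty_k.$$

Since $s_k^Ty_k=(1-\sigma_k)|g_k^Ts_k|$, (1.3) implies

$$-(1-2\delta_1)-o(1)\le\sigma_k\le\delta_2.$$

Then (2.4) gives $\|g_{k+1}\|/\|g_k\|=|\sigma_k|+o(1)$. As $\|g_k\|/\|x_k-x_*\|\to1$, we obtain (3.1). □

## 4. Can the other members be globally convergent?

We now take constant parameters and show that (1.6) is necessary. In each example we construct the iterates and gradients first, and the objective afterwards. Three observations are common to both.

First, (2.5) is homogeneous of degree one in $B$ and does not contain $\alpha$. It is therefore enough to construct points $x_k$, vectors $g_k$ and positive definite matrices $C_k$ with the following properties:

- $s_k$ is a positive multiple of $-C_k^{-1}g_k$, and $\sigma_k<1$;
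- $C_{k+1}$ is a positive multiple of the matrix (2.5) formed with $B=C_k$.

These data, or any tail of them, define a run for every $f$ that has gradient $g_k$ at $x_k$ and satisfies (1.3).

Second, gradients can be adjusted by local corrections, as in Liu et al. (2026). Let $\chi$ be a smooth function that equals one near the origin and is supported in the unit ball. Put

$$P(x;\bar x,e,\varrho)=\chi\big((x-\bar x)/\varrho\big)\,e^T(x-\bar x). \tag{4.1}$$

At $\bar x$ this function vanishes and has gradient $e$. Its derivatives of order $j=0,1,2$ are $O(\|e\|\varrho^{1-j})$.

Third, an example extends to any larger dimension. We add half the squared norm of the new variables to $f$, start these variables at zero, and use a block diagonal $H_1$.

### 4.1. The case $\phi<\theta$

**Theorem 4.1.** *Let $0\le\phi<\theta\le1$ and $n\ge3$.*

*(a) For any Wolfe constants, there are a convex $C^1$ function with bounded level sets and a run that satisfies the strong Wolfe conditions and converges to a nonstationary point.*

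*(b) If $\delta_1$ is below a positive threshold depending on $\phi$, $\theta$ and $\delta_2$, the function in (a) can be chosen to be $C^2$. Alternatively, it can be chosen strongly convex with a Lipschitz continuous gradient.*

The iterates will spiral inwards in two variables while the third component of the gradient remains equal to one. The spiral turns through $\pi/3$ at each step, like the one found by Lewis and Overton (2013) for BFGS applied to the Euclidean norm in the plane.

**Proof.** We take $n=3$.

*Step 1. Choice of constants.* For $w>0$ and real $\sigma$, let $\beta,\rho,\tau$ be given by (2.5) and (2.7). Define

$$\kappa=\sqrt{\frac{\rho w}{1+\beta w}}=\rho\sqrt{\frac w\tau},\qquad r=\frac{\kappa^2+\sigma^2}{\rho},\qquad A=\begin{bmatrix}\sigma&-\kappa\sqrt w\\ 1-\sigma&\sqrt w\,(\kappa+\sigma/\kappa)\end{bmatrix}.$$

A direct computation gives

$$\det A=r\sqrt\tau,\qquad \operatorname{tr}A-\det A=\sigma\left(1+\frac{\sqrt w\,(1-\sigma)}\kappa\right). \tag{4.2}$$

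At $\sigma=0$,

$$\det A=\frac w{1+w}\sqrt{(1+\phi w)(1+\theta w)}.$$

This function of $w$ has a positive derivative. Since $\theta>0$, it increases from $0$ to $\infty$, so it equals one at some $w_0$. At $(w_0,0)$ the Jacobian of the two quantities in (4.2) with respect to $(w,\sigma)$ is diagonal and nonsingular. For every $\mu<1$ sufficiently close to one, we can therefore choose $(w,\sigma)$ with

$$\det A=\mu^2,\qquad\operatorname{tr}A=\mu,$$

and $(w,\sigma)\to(w_0,0)$ as $\mu\to1$. The assumption $\phi<\theta$ gives $\tau<1$ at $w_0$. Hence, by (4.2), for $\mu$ close to one,

$$r>1,\qquad 0<\sigma<\mu-\mu^2,\qquad\sigma<\delta_2. \tag{4.3}$$

The eigenvalues of $A$ are $\mu e^{\pm i\pi/3}$.

*Step 2. The matrices and gradients.* Let $g,v,c\in\mathbb R^3$ be linearly independent vectors whose last components equal one. For large $N$ put

$$C=gg^T+\frac{vv^T}w+N^2cc^T.$$

With $H=C^{-1}$ and $z=v-g$, the relations (2.3) hold with $a=1$. Define

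$$g_+=\sigma g+(1-\sigma)v,\qquad u=\kappa z+\frac\sigma\kappa v.$$

Their last components are $1$ and $\sigma/\kappa$. By (2.6),

$$rU=(\kappa^2+\sigma^2)\left(\frac{vv^T}{\kappa^2}+zz^T\right)+rN^2cc^T=g_+g_+^T+uu^T+rN^2cc^T.$$

We rotate the last two vectors in this sum through an angle $\psi$:

$$v_+=\sqrt w\,\big(u\cos\psi+\sqrt rNc\sin\psi\big),\qquad N_+c_+=\sqrt rNc\cos\psi-u\sin\psi.$$

By the intermediate value theorem, there is $\psi=O(1/N)$ for which $v_+$ has last component one. Choose $N_+$ so that the same is true of $c_+$. For large $N$ we have $N_+\ge r^{1/4}N$. The positive definite matrix $C_+=rU$ has the same form as $C$, with data $g_+,v_+,c_+,N_+$. The construction can thus be repeated indefinitely, and $N_k$ grows at least geometrically.

The matrix $X=[\,g-c,\ v-c\,]$ has a zero last row. We omit that row and regard $X$ as a nonsingular $2\times2$ matrix. With $\hat u=(-\kappa,\ \kappa+\sigma/\kappa)^T$ we have $u-(\sigma/\kappa)c=X\hat u$, and therefore

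$$g_+-c=X\begin{bmatrix}\sigma\\1-\sigma\end{bmatrix},\qquad v_+-c=\sqrt w\cos\psi\;X\hat u,\qquad c_+-c=-\frac{\sin\psi}{N_+}X\hat u.$$

It follows that

$$X_{k+1}=X_k\big(A+O(N_k^{-2})\big),\qquad c_{k+1}-c_k=O\big(N_k^{-2}\|X_k\|\big).$$

Since $A^6=\mu^6I$, the nonsingular matrices $Y_k=X_kA^{-k}$ satisfy $Y_{k+1}=Y_k(I+O(N_k^{-2}))$. They converge to a nonsingular limit $Y$. Consequently $c_k=c_\infty+o(\mu^k)$ for some vector $c_\infty$.

All the relations above are preserved if we multiply $g_k,v_k,c_k$ by a fixed nonsingular matrix that leaves last components unchanged. We may thus assume that

$$c_\infty=(0,0,1)^T,\qquad YAY^{-1}=\mu R,$$

where $R$ is the rotation through $\pi/3$. Then $X_k=\mu^kR^k(Y+o(1))$. Writing $Y=[\,p,\ q\,]$, we have

$$g_k=\big(\mu^kR^k(p+o(1)),\ 1\big),\qquad \mu Rp=\sigma p+(1-\sigma)q. \tag{4.4}$$

*Step 3. The iterates.* The inner products of $C_k^{-1}g_k$ with $g_k,v_k,c_k$ are $1,0,0$. Hence

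$$C_k^{-1}g_k=\big(\mu^{-k}R^k(d+o(1)),\ o(1)\big),\qquad\text{where } p^Td=1,\quad q^Td=0.$$

Fix $\lambda$ with $0<\lambda<1-\sigma/\mu$, and set

$$s_k=-(\lambda\mu)^kC_k^{-1}g_k,\qquad x_k=-\sum_{j\ge k}s_j=(\xi_k,t_k)\in\mathbb R^2\times\mathbb R.$$

Then $\sigma_k=\sigma$, $g_k^Ts_k=-(\lambda\mu)^k$, and

$$\xi_k=\lambda^kR^k(\bar\xi+o(1)),\qquad t_k=o\big((\lambda\mu)^k\big),\qquad\bar\xi=(I-\lambda R)^{-1}d. \tag{4.5}$$

We have $R+R^{-1}=I$ and $R^3=-I$. Thus $\bar\xi=(I-\lambda R^{-1})d/\Lambda$, where $\Lambda=1-\lambda+\lambda^2$. By (4.4), $p^TR^{-1}d=\sigma/\mu$, and so

$$\Lambda\,p^TR\bar\xi=1-\frac\sigma\mu-\lambda>0,\qquad \Lambda\,p^TR^{-1}\bar\xi=\frac\sigma\mu+\lambda\left(1-\frac\sigma\mu\right)>0.$$

These two numbers add up to $\Lambda p^T\bar\xi=1-\lambda\sigma/\mu$. Using $R^3=-I$ once more, we conclude that

$$p^TR^j\bar\xi<p^T\bar\xi,\qquad j=1,\dots,5. \tag{4.6}$$

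*Step 4. The objective.* For small $\varepsilon>0$ consider

$$\max_{0\le j\le5}\left\{(R^jp)^T(\xi-R^j\bar\xi)+\varepsilon\|\xi-R^j\bar\xi\|^2\right\}.$$

By (4.6), only the term $j=0$ is active near $\bar\xi$. Convolution with a radial mollifier of small support gives a smooth, strongly convex, $R$-invariant function $F$ with $\nabla F(\bar\xi)=p$. The set $\{F\le F(\bar\xi)\}$ contains the origin in its interior and has a smooth boundary of positive curvature. Let $\Gamma$ be its gauge. Define $\nu>1$ and $h$ by

$$\lambda^{\nu-1}=\mu,\qquad h=\frac{p^T\bar\xi}\nu\,\Gamma^\nu.$$

The function $h$ is $R$-invariant and positively homogeneous of degree $\nu$. Away from the origin it is smooth and has a positive definite Hessian. Also $\nabla h(\bar\xi)=p$.

By (4.4) and (4.5), the first two components of $g_k$ equal $\nabla h(\xi_k)+e_k$, where $e_k=o(\mu^k)$. For small $\varepsilon'>0$ and large $k_0$, the discs of radius $\varrho_k=\varepsilon'\lambda^k$ about $\xi_k$, $k\ge k_0$, lie in disjoint annuli about the origin. For $x=(\xi,t)$ define

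$$f(x)=h(\xi)+t+\tfrac12t^2+\sum_{k\ge k_0}P(\xi;\xi_k,e_k,\varrho_k)+\sum_{k\ge k_0}P\big(x;x_k,(0,0,-t_k)^T,\varrho_k\big).$$

Then $\nabla f(x_k)=g_k$ for $k\ge k_0$.

On the $k$th disc, the eigenvalues of $\nabla^2h$ lie between two fixed positive multiples of $(\mu/\lambda)^k$. The second derivatives of the $k$th term in the first sum are $o((\mu/\lambda)^k)$. Those of the $k$th term in the second sum are $o(\mu^k)$, and $\mu^k\le\min\{1,(\mu/\lambda)^k\}$. For large $k_0$, therefore,

$$\tfrac12\operatorname{diag}(\nabla^2h(\xi),1)\preceq\nabla^2f(x)\preceq\tfrac32\operatorname{diag}(\nabla^2h(\xi),1),\qquad\xi\ne0. \tag{4.7}$$

The second sum converges in the $C^2$ norm, since the supports are disjoint and the norms of the terms tend to zero. For $h$ and the first sum, the derivatives of order $j\le2$ are $O(\|\xi\|^{\nu-j})$. Thus $f$ is $C^1$, and it is $C^2$ if $\nu>2$. By (4.7) it is convex on every line that misses the axis $\xi=0$, and by continuity it is convex everywhere. If $\nu=2$, the same argument shows that $f$ is strongly convex with a Lipschitz continuous gradient. The level sets are bounded, $x_k\to0$, and $\nabla f(0)=(0,0,1)^T$.

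*Step 5. The line search.* The strong curvature condition holds by (4.3). Since

$$f(x_k)=(\lambda\mu)^k\big(p^T\bar\xi/\nu+o(1)\big),$$

we have

$$\frac{f(x_k)-f(x_{k+1})}{-g_k^Ts_k}\longrightarrow\delta_*=\frac{(1-\lambda\mu)(1-\lambda\sigma/\mu)}{\nu(1-\lambda+\lambda^2)}>0.$$

A tail of the sequence is therefore a strong Wolfe run whenever $\delta_1<\delta_*$.

For (a), take $\lambda=\frac12$. As $\mu\to1$ we have $\sigma\to0$ and $\nu\to1$, so that $\delta_*\to\frac23>\delta_1$.

For (b), fix $\mu$ as in Step 1. By (4.3), $\mu<1-\sigma/\mu$. Any $\lambda$ strictly between these two numbers gives $\nu>2$, and $\lambda=\mu$ gives $\nu=2$. □

### 4.2. The case $\phi=\theta=0$

The second example adapts the construction of Liu et al. (2026) for the unscaled DFP method. We take from their work the two-step cycle winding around a circle, the radial gradient perturbation of order $3/2$, and the interpolation by corrections with disjoint supports. The matrix recursion is different for the self-scaling method, and we analyze it by means of a complex parameter.

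**Theorem 4.2.** *Let $\phi=\theta=0$ and $n\ge2$. For any Wolfe constants, there are a $C^2$ function with $\frac12I\preceq G(x)\preceq\frac32I$ for all $x$, and a run satisfying the strong Wolfe conditions, such that $\liminf\|g_k\|>0$. The function is quadratic near its minimizer.*

**Proof.** We take $n=2$.

*Step 1. The update.* From (2.3) and (2.5), $UHg=-\rho z$. For $\phi=\theta=0$ this and (2.7) give

$$z^TU^{-1}z=z^THz,\qquad v^TU^{-1}z=0,\qquad\det U^{-1}=\det H. \tag{4.8}$$

In any coordinates $(X,Y)$ on the space of gradients, the quadratic form of $H$ is a positive multiple of $|Y-\zeta X|^2$ for a unique complex number $\zeta$ with $\operatorname{Im}\zeta>0$.

Suppose that $g$ lies on the $X$-axis and $z$ on the $Y$-axis. Since $v^THg=0$, the vector $v$ has slope $|\zeta|^2/\operatorname{Re}\zeta$. The first and third relations in (4.8) say that the multiplier of the form and $\operatorname{Im}\zeta$ are unchanged by the update. The second says that the new real part is the slope of $v$. In these coordinates the update is therefore

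$$\zeta\mapsto\zeta+\frac{(\operatorname{Im}\zeta)^2}{\operatorname{Re}\zeta}. \tag{4.9}$$

*Step 2. The sequences.* Choose $u_*>0$ with $2u_*^2<\delta_2$. Put $\bar u_k=u_*$ for even $k$ and $\bar u_k=2u_*$ for odd $k$.

At iteration $k$ we use positively oriented orthonormal coordinates in which $x_k=(r_k,0)$. The gradient will be a positive multiple of $x_k$. Let $\zeta_k=b_k(u_k+i)$ represent $H_k$ in these coordinates. We start at $k=0$, with $r_0=1$, $u_0=u_*$ and a small $b_0>0$. For $u_k>0$ the search direction is a positive multiple of $(-q_k,1)$, where

$$q_k=b_k(u_k+1/u_k).$$

Define

$$t_k=q_k-b_k\bar u_{k+1},\qquad x_{k+1}=\frac{r_k}{1+q_kt_k}\,(1,t_k),\qquad g_k=(1+e_k)x_k, \tag{4.10}$$

with $e_k=0$ for even $k$ and $e_k=b_{k-1}^{3/2}$ for odd $k$. Then $s_k=r_kt_k(-q_k,1)/(1+q_kt_k)$.

In what follows, $\asymp$ means that the ratio of two quantities lies between positive constants. Suppose that $b_k$ is small, that $|u_k-\bar u_k|\le b_k^{1/2}$, and that $e_k,e_{k+1}=O(b_k^{3/2})$. Then $t_k\asymp b_k$ and $t_k<q_k$. The vector $y_k$ is a positive multiple of $(\kappa_k,1)$, where

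$$\kappa_k=\frac1{t_k}\left(1-\frac{(1+q_kt_k)(1+e_k)}{1+e_{k+1}}\right)=\frac{e_{k+1}-e_k}{t_k}+O(b_k)=O(b_k^{1/2}).$$

Moreover,

$$\sigma_k=\left(1-\frac{t_k}{q_k}\right)\big(1+O(b_k^{3/2})\big)=\frac{2u_*^2}{1+\bar u_k^2}+O(b_k^{1/2})\in(0,\delta_2). \tag{4.11}$$

To find $\zeta_{k+1}$, we apply the shear $X\mapsto X-\kappa_kY$, perform the update (4.9), undo the shear, and rotate the axes through $\arctan t_k$. These four operations give

$$\zeta'=\frac{\zeta_k}{1-\kappa_k\zeta_k},\qquad \zeta''=\zeta'+\frac{(\operatorname{Im}\zeta')^2}{\operatorname{Re}\zeta'},\qquad \zeta'''=\frac{\zeta''}{1+\kappa_k\zeta''},\qquad \zeta_{k+1}=\frac{\zeta'''-t_k}{1+t_k\zeta'''}.$$

Here $\zeta'=\zeta_k+O(b_k^2)$, and both $\zeta''$ and $\zeta'''$ equal $q_k+ib_k+O(b_k^2)$. Therefore

$$u_{k+1}=\bar u_{k+1}+O(b_k). \tag{4.12}$$

Taking imaginary parts in the four formulae,

$$\frac{b_{k+1}}{b_k}=\frac{1+t_k^2}{|1-\kappa_k\zeta_k|^2\,|1+\kappa_k\zeta''|^2\,|1+t_k\zeta'''|^2}=1-\frac{2\kappa_kb_k}{u_k}+O(b_k^2).$$

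Since $u_kt_k/b_k=1+\bar u_k^2-2u_*^2+O(b_k^{1/2})$, this becomes

$$\frac{b_{k+1}}{b_k}=1-\frac{2(e_{k+1}-e_k)}{1+\bar u_k^2-2u_*^2}+O(b_k^2). \tag{4.13}$$

For even $k$, two applications of (4.13) yield

$$b_{k+2}=b_k\big(1-c_2b_k^{3/2}+O(b_k^2)\big),\qquad c_2=\frac2{1-u_*^2}-\frac2{1+2u_*^2}>0. \tag{4.14}$$

The implied constants depend only on $u_*$. If $b_0$ is small enough, (4.12)–(4.14) show by induction that our suppositions hold for all $k$. They also show that $b_j\le2b_k$ for $j\ge k$. By (4.14), $b_{k+2}^{-3/2}-b_k^{-3/2}\asymp1$ for even $k$. Hence $b_k\asymp k^{-2/3}$ for large $k$, and $\sum b_k^2<\infty$.

From (4.10),

$$\frac{r_{k+1}}{r_k}=1-t_k\left(q_k-\tfrac12t_k\right)+O(b_k^4),\qquad t_k\left(q_k-\tfrac12t_k\right)\asymp b_k^2. \tag{4.15}$$

Thus $r_k$ decreases to a limit $r_\infty>0$, and $\|g_k\|\to r_\infty$.

*Step 3. The objective.* We claim that there is $c_3>0$ such that $\|x_j-x_k\|\ge c_3b_k$ for all $j>k$. Step $l$ increases the polar angle by $\arctan t_l\asymp b_l$. If the total increase from $x_k$ to $x_j$ is at most $\pi$, the claim follows from $r_j\ge r_\infty$.

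Otherwise, let $j'\le j$ be the first index at which the increase exceeds $\pi$. Then $\sum_{l=k}^{j'-1}b_l\asymp1$. Since $\log(b_{l+1}/b_l)=O(b_l)$, we have $b_l\asymp b_k$ throughout this range. By (4.15),

$$\|x_j-x_k\|\ge r_k-r_{j'}\asymp\sum_{l=k}^{j'-1}b_l^2\asymp b_k,$$

and the claim is proved.

The balls of radius $\varrho_k=c_3b_k/4$ about the points $x_k$ are therefore disjoint. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge k_0}P(x;x_k,e_kx_k,\varrho_k).$$

The $k$th term has $C^2$ norm $O(b_k^{1/2})$, so the series converges in that norm. For large $k_0$, the Hessian lies between $\frac12I$ and $\frac32I$, and $f=\frac12\|x\|^2$ near the origin. For $k\ge k_0$ we have $f(x_k)=\frac12r_k^2$ and $\nabla f(x_k)=g_k$. By (4.10) and (4.15),

$$\frac{f(x_k)-f(x_{k+1})}{-g_k^Ts_k}=1-\frac{t_k}{2q_k}+o(1)\ge\frac12+o(1).$$

Together with (4.11), this shows that a tail of the sequence satisfies the strong Wolfe conditions. □

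We can now collect the results.

**Corollary 4.3.** *Let $(\phi,\theta)\in[0,1]^2$ and $n\ge2$. The following statements are equivalent.*

1. *Condition (1.6) holds.*
2. *For a given pair of Wolfe constants, every run on every function satisfying Assumptions 2.1 gives (2.11).*
3. *For all Wolfe constants, every run on every convex $C^2$ function that is bounded below and has a bounded Hessian on $D$ gives (2.11).*

**Proof.** Theorem 2.1 shows that the first statement implies the other two. If (1.6) fails, then either $\phi=\theta=0$, or $n\ge3$ and $\phi<\theta$. In the first case Theorem 4.2 refutes statements 2 and 3. In the second case they are refuted by parts (a) and (b) of Theorem 4.1, respectively. □

## 5. Final remarks

Nocedal and Yuan expected that no other scaling of the BFGS update would have stronger convergence properties than theirs. Within the family (1.5), with constant $\phi$ and $n\ge3$, theirs is in fact the only scaling of BFGS for which global convergence on convex functions is guaranteed. In particular, the guarantee is lost if the familiar factor $s_k^Ty_k/y_k^TH_ky_k$ is applied at every iteration. For the DFP update, on the other hand, every $\phi>0$ is admissible.

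Our examples exhibit steplengths that satisfy the strong Wolfe conditions. We do not claim that a particular line search routine would select them. Two questions also remain open for $\phi<\theta$ and $n\ge3$. We have not determined whether failure occurs on $C^2$ convex functions when $\delta_1$ is close to $\frac12$, nor whether it occurs on functions that are both $C^2$ and uniformly convex.

## References

M. Al-Baali, "Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions," *Computational Optimization and Applications* 9 (1998) 191–203.

R.H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

R.H. Byrd, J. Nocedal and Y. Yuan, "Global convergence of a class of quasi-Newton methods on convex problems," *SIAM Journal on Numerical Analysis* 24 (1987) 1171–1190.

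J.E. Dennis and H. Wolkowicz, "Sizing and least-change secant methods," *SIAM Journal on Numerical Analysis* 30 (1993) 1291–1314.

L. Ding, Q. Jin, J. Yang and B. Zhou, "On the complexity of the BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009 (2026).

R. Fletcher, *Practical Methods of Optimization* (Wiley, Chichester, 1987, 2nd ed.).

A.S. Lewis and M.L. Overton, "Nonsmooth optimization via quasi-Newton methods," *Mathematical Programming* 141 (2013) 135–163.

B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, "On the nonconvergence of the DFP method," arXiv:2608.21708 (2026).

G. Liu and L. Han, "A study of the Dennis–Wolkowicz method on convex functions," *Computational Optimization and Applications* 19 (2001) 297–317.

J. Nocedal and Y. Yuan, "Analysis of a self-scaling quasi-Newton method," *Mathematical Programming* 61 (1993) 19–37.

S.S. Oren, "Self-scaling variable metric (SSVM) algorithms, part II: Implementation and experiments," *Management Science* 20 (1974) 863–874.

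S.S. Oren and D.G. Luenberger, "Self-scaling variable metric (SSVM) algorithms, part I: Criteria and sufficient conditions for scaling a class of algorithms," *Management Science* 20 (1974) 845–862.

S.S. Oren and E. Spedicato, "Optimal conditioning of self-scaling variable metric algorithms," *Mathematical Programming* 10 (1976) 70–90.

M.J.D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in: R.W. Cottle and C.E. Lemke, eds., *Nonlinear Programming, SIAM-AMS Proceedings, Vol. IX* (American Mathematical Society, Providence, RI, 1976) pp. 53–72.

Y. Xie, "BFGS on convex nonsmooth functions: Convergence and failure," arXiv:2611.39599 (2026).
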